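# The cost of completeness for coalition logics with independence of agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ju gave complete axiomatic systems for the eight coalition logics obtained by assuming or dropping seriality, independence of agents, and determinism. We ask how much of these systems the derivation of one formula may need when the number $n$ of agents grows. Without independence, the coalitions in the formula suffice, together with the empty and the grand coalition. With independence, for every $\varepsilon>0$ there are valid formulas of modal depth one and length $O(n)$ whose derivations must mention $(3/2^{2/3}-\varepsilon)^n$ coalitions and must use the independence axiom for $(2-\varepsilon)^n$ pairs of coalitions. Both bases are optimal. They cannot be attained together, and we determine the exact trade-off. The lower bounds survive the addition of uniform substitution and of any sound axioms and rules that mention at most three coalitions each. We also find the optimal base for the number of coalitions when three is replaced by any larger constant.

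**Keywords:** coalition logics, independence of agents, completeness, proof complexity, lower bounds

## 1 Introduction

### 1.1 Eight complete coalition logics

In Coalition Logic $\mathsf{CL}$ [Pau02], the formula $\langle C\rangle\phi$ says that the coalition $C$ has an available joint action all of whose outcomes satisfy $\phi$. The models of $\mathsf{CL}$ satisfy *seriality*, *independence of agents*, and *determinism*. Li and Ju [LJ24a] dropped all three conditions and obtained Minimal Coalition Logic.

In [LJ24b], they proved completeness for all eight combinations of the conditions. Each condition contributes one axiom scheme. The proof, by the *reduction method*, reduces a valid formula to valid formulas of smaller modal depth and then rebuilds a derivation from these.

### 1.2 What does a derivation need?

The scheme for independence is
$$(\langle C\rangle\phi\wedge\langle D\rangle\psi)\to\langle C\cup D\rangle(\phi\wedge\psi),\qquad C\cap D=\emptyset .$$
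The reduction method applies it repeatedly, and this introduces coalitions that do not occur in the formula being derived. For example, to combine abilities of three agents, it first forms a coalition of two of them.

With $n$ agents there are $2^n$ coalitions and $3^n$ ordered pairs of disjoint coalitions, while a short formula mentions only a few. One would like a stronger completeness theorem, saying that a few are also enough to derive it. Can a more careful reduction, or a better choice of axioms, give such a theorem?

### 1.3 Our work

For the four logics without independence, the stronger theorem holds. For the other four, we determine how far it fails. Let $H$ be the Shannon entropy in bits, and put
$$h(\theta)=H(\theta,1-\theta),\qquad g(\theta)=H(\theta,\theta,1-2\theta).$$
Our results for the logics with independence are as follows.

1. For every $\theta\in[1/3,1/2]$, every valid formula has a derivation that mentions at most $2^{h(\theta)n}$ coalitions and uses the independence axiom for at most $2^{g(\theta)n}$ pairs. Both bounds are up to factors polynomial in $n$ and the length of the formula.
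2. No better pair of exponents is possible, even for formulas of modal depth one. As $\theta$ goes from $1/3$ to $1/2$, the two bases move from $(3/2^{2/3},3)\approx(1.89,3)$ to $(2,2)$. So the least exponent for coalitions can be reached only by using $3^{n-o(n)}$ pairs.
3. Allow uniform substitution and arbitrary sound axioms and rules with at most $w\ge3$ coalitions each. For fixed $w$, the optimal base for the number of coalitions is $2^{h(1/w)}$. Even for $w=o(n)$, some valid formulas of length $O(n)$ need $(2-\varepsilon)^n$ lines.
4. In the systems of [LJ24b], the shortest derivations of valid formulas of length $N$ have $2^{\Theta(N)}$ lines in the worst case. An atom or an agent's name counts as one symbol.

In all the lower bounds, the number of agents grows with the formula. This setting is familiar from work on satisfiability [WLWW06]. We claim no lower bound for a fixed number of agents.

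Hrubeš [Hru07] proved exponential lower bounds on the number of lines in derivations for $\mathsf K$ and related modal logics. His bounds have the form $2^{N^\alpha}$ with $\alpha<1$, rest on monotone Boolean circuit bounds, and concern systems without substitution. Jeřábek [Jeř09] showed that substitution can shorten modal derivations exponentially. Our bounds have a different source, namely the coalitions that index the operators, and substitution does not affect them.

Schröder and Pattinson [SP09] treat $\mathsf{CL}$ with rules that combine arbitrarily many coalitions at once. Item 3 measures the cost of bounding this number. Wang and Dou [WD26] study a different limit of [LJ24b]: for a fixed set of at least two agents, intersections of incomparable logics among the eight are not finitely axiomatizable. We know of no earlier lower bound on the number of coalitions in a derivation.

We borrow several techniques. Counting balanced splits is the method of Jerrum and Snir [JS82] for monotone arithmetic circuits, and expanders have been used with that method before; see [Juk14]. Splitting a packing into three nearly equal parts comes from work on set cover [BK23, Pra23], and the constant $3/2^{2/3}$ occurs in [Pra23]. The games in Lemma 3 adapt the constructions of [Pau02, GD06, LJ24b].

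Section 2 recalls the logics and defines the costs of a derivation. Section 3 proves the bounds. Section 4 lists some open questions.

## 2 The eight logics and their derivations

### 2.1 Models, language, and semantics

Let $\mathrm{AG}$ be a set of $n\ge1$ agents. Its subsets are **coalitions**.

**Definition 1 (Models).** A **model** consists of nonempty sets $\mathrm{ST}$ of states and $\mathrm{AC}$ of actions, a valuation of the atoms, and a function $\mathrm{out}:\mathrm{ST}\times\mathrm{AC}^{\mathrm{AG}}\to\mathcal P(\mathrm{ST})$.

For a **joint action** $\sigma_C\in\mathrm{AC}^C$, let $\mathrm{out}(s,\sigma_C)$ be the union of the sets $\mathrm{out}(s,\sigma)$ with $\sigma_C\subseteq\sigma\in\mathrm{AC}^{\mathrm{AG}}$. The joint action is **available** at $s$ if this union is nonempty.

We consider three conditions, each imposed at every state:

- $\mathsf S$: every coalition has an available joint action;
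- $\mathsf I$: the union of available joint actions of two disjoint coalitions is available;
- $\mathsf D$: every available joint action of $\mathrm{AG}$ has exactly one outcome.

For $\mathsf X\subseteq\{\mathsf S,\mathsf I,\mathsf D\}$, an **$\mathsf X$-model** is a model satisfying the conditions in $\mathsf X$.

Formulas are given by
$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid\langle C\rangle\phi .$$
The formula $\langle C\rangle\phi$ is true at $s$ if some $\sigma_C$ is available at $s$ and $\phi$ is true throughout $\mathrm{out}(s,\sigma_C)$. A formula is **$\mathsf X$-valid** if it is true at all states of all $\mathsf X$-models.

The **length** $|\phi|$ counts occurrences of $\top$, atoms, connectives and modal operators, with $\langle C\rangle$ counting as $1+|C|$. Let $K(\phi)$ consist of $\emptyset$, $\mathrm{AG}$, and the coalitions occurring in $\phi$.

### 2.2 Axiomatic systems

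**Definition 2 ($\mathsf X$-derivations [LJ24b]).** An **$\mathsf X$-derivation** is a sequence of formulas, its **lines**, generated by the following axioms and rules.

| Name | Axiom or rule |
|---|---|
| A-Tau | all instances of propositional tautologies |
| A-NAAA | $\neg\langle C\rangle\bot$ |
| A-MG | $\langle\emptyset\rangle(\phi\to\psi)\to(\langle C\rangle\phi\to\langle C\rangle\psi)$ |
| A-MC | $\langle C\rangle\phi\to\langle D\rangle\phi$, for $C\subseteq D$ |
| A-Ser, if $\mathsf S\in\mathsf X$ | $\langle C\rangle\top$ |
| A-IA, if $\mathsf I\in\mathsf X$ | $(\langle C\rangle\phi\wedge\langle D\rangle\psi)\to\langle C\cup D\rangle(\phi\wedge\psi)$, for $C\cap D=\emptyset$ |
| A-Det, if $\mathsf D\in\mathsf X$ | $\langle C\rangle(\phi\vee\psi)\to(\langle C\rangle\phi\vee\langle\mathrm{AG}\rangle\psi)$ |
| MP | from $\phi$ and $\phi\to\psi$, infer $\psi$ |
| CN | from $\phi$, infer $\langle C\rangle\psi\to\langle\emptyset\rangle\phi$ |

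We use three derived principles from [LJ24b].

- **CEA:** $\langle C\rangle\phi\to\langle\emptyset\rangle\top$. Apply CN to $\top$.
- **Mon:** from $\phi\to\psi$, infer $\langle C\rangle\phi\to\langle C\rangle\psi$. Apply CN and then A-MG.
- **SIA:** $(\langle\emptyset\rangle\phi\wedge\langle C\rangle\psi)\to\langle C\rangle(\phi\wedge\psi)$. Apply Mon to $\phi\to(\psi\to\phi\wedge\psi)$ and then use A-MG.

Each takes a bounded number of lines, avoids A-IA, and introduces no coalition other than $\emptyset$.

The key step of the completeness proof is the following result.

**Fact 1 (Downward validity [LJ24b]).** *Let*
$$\gamma\vee\Big(\bigwedge_{i\in I}\langle A_i\rangle\phi_i\to\bigvee_{j\in J}\langle B_j\rangle\psi_j\Big)$$
*be $\mathsf X$-valid, where $\gamma$ is a disjunction of propositional literals. Suppose that $\langle\mathrm{AG}\rangle\bot$ is among the consequents and, if $I\neq\emptyset$, that $\langle\emptyset\rangle\top$ is among the antecedents. Then either $\gamma$ is valid, or there are $I'\subseteq I$ and $j\in J$ such that:*

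1. *the $A_i$ with $i\in I'$ are pairwise disjoint subsets of $B_j$;*
2. *if $\mathsf S\notin\mathsf X$, then $I'\ne\emptyset$;*
3. *if $\mathsf I\notin\mathsf X$, then $A_i\neq\emptyset$ for at most one $i\in I'$;*
4. *$\bigwedge_{i\in I'}\phi_i\to\psi_j\vee\delta$ is $\mathsf X$-valid, where $\delta=\bigvee\{\psi_l: l\in J,\ B_l=\mathrm{AG}\}$ if $\mathsf D\in\mathsf X$, and $\delta=\bot$ otherwise.*

### 2.3 General derivations

The lower bounds will hold for a much larger class of derivations. A *substitution* replaces atoms by formulas and leaves the coalitions in modal operators unchanged.

**Definition 3 (General derivations).** A **rule** consists of finitely many premises, possibly none, and a conclusion, all of them formulas. It is **sound** if, in every $\{\mathsf S,\mathsf I,\mathsf D\}$-model in which the premises are true at all states, so is the conclusion.

A **general derivation** $\Pi$ is a finite sequence of formulas in which each line is obtained from earlier lines in one of two ways:

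- by a substitution instance of a specified sound rule;
- by applying a substitution to an earlier line.

The **width** of $\Pi$ is the largest number of distinct coalitions in a rule that it uses. A **merge** of $\Pi$ is an unordered pair $\{C,D\}$ of disjoint nonempty coalitions such that $C$, $D$ and $C\cup D$ occur together in a rule that it uses.

**Remarks.** A scheme of Definition 2 becomes a sound rule once its coalitions are fixed and its formula variables are read as atoms. So every $\mathsf X$-derivation is a general derivation of width at most 3. Its merges are the pairs of nonempty coalitions for which it uses A-IA. Derivations in the system of [Pau02] also have width at most 3.

Every coalition in a rule used by $\Pi$ occurs in a line of $\Pi$. A derivation of width at most 3 has at least as many lines as merges.

## 3 The cost of derivations

### 3.1 Our approach

For the upper bounds, we isolate the one step of the reduction method that needs independence, and choose the order in which it joins coalitions.

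For the lower bounds, we use formulas about assigning agents to teams, and proceed in three steps.

First, we show an **assembly lemma**: for every assignment, the rules of a derivation must be able to build the union of all teams out of the individual teams. The proof is semantic, so the shape of the lines does not matter.

Second, we show a **splitting lemma**: a fixed balanced partition of the agents is very unlikely to keep all the teams of a random assignment intact.

Third, we observe that every assembly passes through a balanced partition, and count.

### 3.2 Upper bounds

Given $\phi$, let $\Sigma$ be the set of subformulas of $\phi$, $\langle\emptyset\rangle\top$ and $\langle\mathrm{AG}\rangle\bot$. Thus $|\Sigma|\le|\phi|+4$.

**Definition 4 (Pooling formulas).** A **pooling formula** for $\phi$ is a formula
$$\bigwedge_{i=1}^{j}\langle A_i\rangle\phi_i\to\langle B\rangle\bigwedge_{i=1}^{j}\phi_i ,$$
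where $j\ge2$, each $\langle A_i\rangle\phi_i$ is in $\Sigma$, and the $A_i$ are pairwise disjoint nonempty subsets of some $B\in K(\phi)$.

**Lemma 1 (Reduction to pooling formulas).** *Every $\mathsf X$-valid $\phi$ has an $\mathsf X$-derivation from pooling formulas that has $2^{O(|\phi|)}$ lines, avoids A-IA, and mentions only coalitions in $K(\phi)$. If $\mathsf I\notin\mathsf X$, no pooling formula is needed.*

*Proof.* A *clause* is a disjunction of distinct members of $\Sigma$ and their negations, listed in a fixed order. There are at most $4^{|\Sigma|}$ clauses, and $\phi$ is one of them. A clause is *basic* if each disjunct is an atom, a formula beginning with a modal operator, or the negation of one of these.

We derive all $\mathsf X$-valid clauses in order of modal depth, taking the basic ones first at each depth. Valid clauses of depth zero are tautologies.

Every clause is tautologically equivalent to a conjunction of basic clauses of no greater depth. So a valid clause that is not basic follows from clauses already derived, by one tautology and at most $4^{|\Sigma|}$ applications of MP.

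Let $\chi$ be a valid basic clause of positive depth. Add the disjunct $\langle\mathrm{AG}\rangle\bot$. If $\chi$ has a negated modal disjunct, also add $\neg\langle\emptyset\rangle\top$. By A-NAAA and CEA, it suffices to derive the enlarged clause, and Fact 1 applies to it. If its propositional part $\gamma$ is valid, it is a tautology.

Otherwise, take $I'$, $j$ and $\delta$ from Fact 1. The formula in item 4 is tautologically equivalent to a valid clause of smaller depth, which has been derived. By Mon, followed by repeated A-Det if $\mathsf D\in\mathsf X$, we obtain
$$\langle B_j\rangle\bigwedge_{i\in I'}\phi_i\to\bigvee_{l\in J}\langle B_l\rangle\psi_l .$$
It remains to derive
$$\bigwedge_{i\in I'}\langle A_i\rangle\phi_i\to\langle B_j\rangle\bigwedge_{i\in I'}\phi_i .$$
If $I'=\emptyset$, then $\mathsf S\in\mathsf X$, and A-Ser gives this formula. If at least two of the $A_i$ are nonempty, then $\mathsf I\in\mathsf X$, and we start from the pooling formula for the nonempty ones. In the remaining case, we start from A-MC for one index, choosing the nonempty $A_i$ if there is one. In the last two cases, SIA adds the other indices, whose coalitions are empty, and Mon rearranges the conjunction.

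A basic clause thus costs $O(|\Sigma|)$ lines, and every coalition used is in $K(\phi)$. ∎

Write $\text{A-IA}_r$ for the sound scheme
$$\bigwedge_{i=1}^{j}\langle C_i\rangle\phi_i\to\langle C_1\cup\dots\cup C_j\rangle\bigwedge_{i=1}^{j}\phi_i ,$$
where $2\le j\le r$ and the $C_i$ are pairwise disjoint. Each of its rules mentions at most $r+1$ coalitions.

**Theorem 1 (Upper bounds).** *Let $\phi$ be $\mathsf X$-valid, and put $m=|\phi|+n+2$.*

1. *$\phi$ has an $\mathsf X$-derivation with $2^{O(|\phi|)}$ lines, where the implicit constant is independent of $n$.*
2. *If $\mathsf I\notin\mathsf X$, then $\phi$ has an $\mathsf X$-derivation mentioning only coalitions in $K(\phi)$.*
3. *If $\mathsf I\in\mathsf X$ and $1/3\le\theta\le1/2$, then $\phi$ has an $\mathsf X$-derivation with at most $2m^3 2^{h(\theta)n}$ coalitions and at most $5m^3 2^{g(\theta)n}$ merges.*
4. *If $\mathsf I\in\mathsf X$ and $w\ge3$, then, after adding $\text{A-IA}_{w-1}$ to the system, $\phi$ has a derivation of width at most $w$ with at most $2m^w2^{h(1/w)n}$ coalitions.*

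*Proof.* A pooling formula has a derivation with $O(|\phi|)$ lines by A-IA and A-MC. So items 1 and 2 follow from Lemma 1.

For the other items, we derive the pooling formulas differently. Put $r=2$ in item 3. Put $r=w-1$ and $\theta=1/w$ in item 4. In both cases, $0\le1-r\theta\le\theta\le1/2$. Let $K'$ consist of $K(\phi)$ and all singleton coalitions, so that $|K'|\le m$.

**The order of joining.** Fix a pooling formula. Its *blocks* are the $A_i$ and the singletons $\{a\}$ with $a\in B\setminus\bigcup_iA_i$. They partition $B$. By CEA and A-MC, the antecedent implies $\langle\{a\}\rangle\top$ for each added singleton.

List the blocks in any order. For $i=1,\dots,r$, remove the longest initial segment of the remaining list that contains at most $\theta n$ agents, and call its union $P_i$. Then remove the next block and call it $F_i$, putting $F_i=\emptyset$ if the list is exhausted.

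Let $P_{r+1}$ be the union of the blocks left at the end. If it is nonempty, then $|P_i\cup F_i|>\theta n$ for every $i\le r$. So in any case
$$|P_{r+1}|\le(1-r\theta)n\le\theta n .$$

Build each $P_i$ by A-IA, one block at a time. Join $P_1,\dots,P_r$ by one application of $\text{A-IA}_r$, which is A-IA when $r=2$. Then add $P_{r+1},F_1,\dots,F_r$ one at a time. Skip empty sets throughout. A final application of Mon gives the pooling formula.

**Counting coalitions.** Every coalition in the resulting derivation of $\phi$ either has size at most $\theta n$, or has the form
$$B\setminus(P\cup G_1\cup\dots\cup G_r),\qquad |P|\le\theta n,\quad B,G_1,\dots,G_r\in K'.$$
At most $2^{h(\theta)n}$ coalitions have size at most $\theta n$, by the standard entropy bound for binomial sums. The total is therefore at most $2m^{r+1}2^{h(\theta)n}$.

**Counting merges when $r=2$.** Building the $P_i$ uses pairs consisting of a set of size at most $\theta n$ and a member of $K'$. There are at most $m2^{h(\theta)n}$ such pairs, and $h(\theta)\le1\le g(\theta)$.

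Each tuple $(B,F_1,F_2,P_1,P_2,P_3)$ contributes at most four further merges. Fix $B,F_1,F_2$, and colour the agents in $B\setminus(F_1\cup F_2)$ independently with three colours, of probabilities $\theta,\theta,1-2\theta$. Each possible triple $(P_1,P_2,P_3)$ is the resulting colouring with probability at least
$$\theta^{2\theta n}(1-2\theta)^{(1-2\theta)n}=2^{-g(\theta)n},$$
where $0^0=1$. Hence there are at most $2^{g(\theta)n}$ such triples. The total number of merges is at most $(m+4m^3)2^{g(\theta)n}$. ∎

### 3.3 Team formulas

We need a standard family of expanders.

**Fact 2 ([GG81]; see [HLW06, Theorem 8.2]).** *For every positive perfect square $k$, there is an 8-regular multigraph on $k$ vertices whose adjacency matrix has norm at most $5\sqrt2$ on the vectors orthogonal to the all-ones vector.*

Fix $0<\varepsilon<1$. Put $\eta=\varepsilon/12$ and $L=\lceil1/\eta\rceil$. Choose a positive integer $e$ with $(5\sqrt2/8)^e\le\eta^2$, and put $q=8^e$. These constants depend only on $\varepsilon$.

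Given a large $n$, let $k$ be the largest perfect square with $k(L+1)<n$. Let $T=\{1,\dots,k\}$ be a set of **tasks**. Divide the agents into

- **leaders** $\ell_t$, one for each $t\in T$;
- **workers**, forming the set $W=T\times\{1,\dots,L\}$;
- the remaining agents, of whom there is at least one.

Let $Z\ne\mathrm{AG}$ be the coalition of all leaders and workers, and let $v=|W|=kL$. Since $v/n\to L/(L+1)>1-\eta$, we may assume that
$$v\ge(1-\eta)n,\qquad \eta n\ge1,\qquad k\ge2q .$$

Let $\Gamma$ be the $e$-th power of the normalized adjacency matrix from Fact 2. It is symmetric and stochastic, and has at most $q$ nonzero entries in each row. For $\alpha,\beta\in[0,1]^k$ with mean entries $\bar\alpha,\bar\beta$, we have
$$\alpha^{\mathsf T}\Gamma\beta\le k\bar\alpha\bar\beta+\eta^2k .\tag{1}$$
Indeed, the components of $\alpha$ and $\beta$ orthogonal to the all-ones vector have norm at most $\sqrt k$, and $\Gamma$ has norm at most $\eta^2$ on such vectors.

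A worker $(s,l)$ is **eligible** for $t$ if $\Gamma_{st}>0$. Let $W_t$ be the set of workers eligible for $t$. Then $|W_t|\le qL$, and each worker is eligible for at most $q$ tasks.

**Definition 5 (Team formulas).** Take atoms $p_t$ for $t\in T$, and $x_{a,t}$ for $a\in W_t$. Put
$$\mathit{one}=\bigwedge_{t<t'}\ \bigwedge_{a\in W_t\cap W_{t'}}\neg(x_{a,t}\wedge x_{a,t'}),$$
$$\mathit{able}_t=\bigvee_{S\subseteq W_t}\Big(\bigwedge_{a\in S}x_{a,t}\wedge\langle\{\ell_t\}\cup S\rangle p_t\Big).$$
The **team formula** is
$$\Lambda_n=\Big(\mathit{one}\wedge\bigwedge_{t\in T}\mathit{able}_t\Big)\to\langle Z\rangle\bigwedge_{t\in T}p_t .$$

Read $x_{a,t}$ as "$a$ is assigned to $t$". The formula says that if nobody has two tasks, and each task can be done by its leader with some workers assigned to it, then $Z$ can do all the tasks.

**Lemma 2.** *The formula $\Lambda_n$ has modal depth one and length $O(n)$, with a constant depending on $\varepsilon$. It is $\mathsf X$-valid whenever $\mathsf I\in\mathsf X$.*

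*Proof.* The formula $\mathit{one}$ has at most $q^2v$ conjuncts, and each $\mathit{able}_t$ has bounded length. If the antecedent is true, choose a true disjunct of each $\mathit{able}_t$. By $\mathit{one}$, the chosen coalitions are pairwise disjoint subsets of $Z$. The consequent follows from the validity of A-IA and A-MC. ∎

An **assignment** is a function $f:W\to T$ sending each worker to a task for which it is eligible. It determines the **teams**
$$\mathrm{team}(t)=\{\ell_t\}\cup f^{-1}(t),$$
which partition $Z$. For $U\subseteq T$, put $\mathrm{team}(U)=\bigcup_{t\in U}\mathrm{team}(t)$.

### 3.4 Assembly lemma

**Definition 6 (Assembled coalitions).** Let $\Pi$ be a general derivation and $f$ an assignment. The **assembled** coalitions form the least family such that:

1. every team is assembled;
2. if $E$ is the disjoint union of assembled coalitions $C_1,\dots,C_j$ with $j\geq2$, and $E,C_1,\dots,C_j$ occur together in a rule used by $\Pi$, then $E$ is assembled.

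Every assembled coalition is a nonempty union of teams.

**Lemma 3 (Assembly).** *If $\Pi$ is a general derivation of $\Lambda_n$, then $Z$ is assembled for every assignment $f$.*

*Proof.* Fix $f$. We define a neighbourhood frame in which a union of teams can do all of its tasks only if it is assembled. This frame need not come from a game. We show that each individual rule of $\Pi$ cannot distinguish it from one that does.

**The frame.** The states are the subsets of $T$. For $U\subseteq T$, put ${\uparrow}U=\{V: U\subseteq V\subseteq T\}$. For a coalition $C$, let $\mathrm{pow}(C)$ consist of those $U\subseteq T$ for which

- $U=\emptyset$, or
- $\mathrm{team}(U)\subsetneq C$, or
- $\mathrm{team}(U)=C$ and $C$ is assembled.

Given a valuation, interpret the connectives classically and the modal operators as follows, in the same way at all states.

- For $C\neq\mathrm{AG}$, the formula $\langle C\rangle\phi$ is true iff $\phi$ is true throughout ${\uparrow}U$ for some $U\in\mathrm{pow}(C)$.
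- The formula $\langle\mathrm{AG}\rangle\phi$ is true iff $\phi$ is true at some state.

Fix a rule used by $\Pi$, and let $R$ be its set of coalitions.

**Claim 1.** *Let $E\in R$, and let $C_1,\dots,C_j\in R$ be pairwise disjoint nonempty subsets of $E$, where $j\ge0$. If $U_i\in\mathrm{pow}(C_i)$ for all $i$, then $U=\bigcup_iU_i$ is in $\mathrm{pow}(E)$.*

We have $\mathrm{team}(U_i)\subseteq C_i$, and so $\mathrm{team}(U)\subseteq E$. The claim is immediate unless $U\ne\emptyset$ and $\mathrm{team}(U)=E$.

In that case, disjointness gives $\mathrm{team}(U_i)=C_i$ for all $i$, and $E=\bigcup_iC_i$. Each $C_i$ is nonempty, so $U_i\in\mathrm{pow}(C_i)$ implies that $C_i$ is assembled. If $j=1$, then $E=C_1$. If $j\ge2$, then $E$ is assembled by Definition 6. This proves the claim.

**A game for the rule.** A *plan* is a pair $(C,U)$ with $\emptyset\ne C\in R$ and $U\in\mathrm{pow}(C)$. An action is a pair. Its first component is a plan or the symbol $*$, and its second component is a subset of $T$.

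A joint action $\sigma_E$ *supports* the plan $(C,U)$ if $C\subseteq E$ and every member of $C$ has this plan as its first component. Distinct supported plans have disjoint coalitions. Let $U(\sigma_E)$ be the union of the task sets of the supported plans.

At every state, let a joint action $\sigma$ of $\mathrm{AG}$ have the unique outcome
$$U(\sigma)\cup\Delta(\sigma),$$
where $\Delta(\sigma)$ is the symmetric difference of the second components of all agents. All joint actions are available. So, with any valuation, this game is an $\{\mathsf S,\mathsf I,\mathsf D\}$-model.

**Claim 2.** *Under any valuation, a formula whose coalitions are in $R$ is true at the same states in the frame and in the game.*

We use induction on the formula. Only the modal operators need checking.

The grand coalition can produce any state, by choosing $*$ throughout and suitable second components. So the clauses for $\mathrm{AG}$ agree.

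Let $E\in R\setminus\{\mathrm{AG}\}$. Every extension of $\sigma_E$ supports the plans that $\sigma_E$ supports. If the other agents all choose $*$, no further plan is supported, and any one of them can give $\Delta$ an arbitrary value. The outcome set of $\sigma_E$ is therefore exactly ${\uparrow}U(\sigma_E)$.

By Claim 1, $U(\sigma_E)\in\mathrm{pow}(E)$. Conversely, every $U\in\mathrm{pow}(E)$ equals some $U(\sigma_E)$. If $E\neq\emptyset$, let all its members choose the plan $(E,U)$. If $E=\emptyset$, then $\mathrm{pow}(E)=\{\emptyset\}$. So the clauses for $E$ agree, which proves the claim.

**Every line is valid in the frame.** We show by induction that each line of $\Pi$ is true at all states of the frame under all valuations. Substitution preserves this property, since the truth set of a compound formula depends only on the truth sets of its parts.

Suppose a line comes from an instance of a rule, and fix a valuation. Define a second valuation by giving each atom the truth set of the formula substituted for it. By the induction hypothesis, the premises of the rule are true everywhere in the frame under the second valuation.

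By Claim 2, they are also true everywhere in the game for this rule. Since the rule is sound, so is its conclusion. By Claim 2 again, the conclusion is true everywhere in the frame under the second valuation. Hence the line is true everywhere under the first.

**The last line.** Make $p_t$ true exactly on ${\uparrow}\{t\}$. Make $x_{a,t}$ true everywhere if $f(a)=t$, and nowhere otherwise. Then $\mathit{one}$ is true. Since $\{t\}\in\mathrm{pow}(\mathrm{team}(t))$, the disjunct of $\mathit{able}_t$ for $S=f^{-1}(t)$ is true.

As $\Lambda_n$ is valid in the frame, $\langle Z\rangle\bigwedge_tp_t$ is true. The conjunction holds only at the state $T$, and $Z\ne\mathrm{AG}$. So $T\in\mathrm{pow}(Z)$. Since $\mathrm{team}(T)=Z$, the coalition $Z$ is assembled. ∎

### 3.5 Splitting lemma

Choose an assignment at random: independently, each worker $(s,l)$ receives the task $t$ with probability $\Gamma_{st}$.

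Measure coalitions by $\mu(C)=|C\cap W|/v$. Then $\mu(Z)=1$, and every team has measure at most $q/k\le1/2$.

An assignment **respects** a partition of $Z$ if every team lies within one part. We allow empty parts.

**Lemma 4 (Splitting).** *Let $(C_1,C_2,C_3)$ be a partition of $Z$, and put $\mu_i=\mu(C_i)$. The random assignment respects it with probability at most*
$$\tfrac12\cdot2^{-(H(\mu_1,\mu_2,\mu_3)-\varepsilon)n}.$$

*Proof.* Let $U_i=\{t:\ell_t\in C_i\}$ and $u_i=|U_i|/k$, so that $u_1+u_2+u_3=1$. The partition is respected iff, for each $i$, every worker in $C_i$ receives a task in $U_i$. Call the probability of this event $P$.

Fix $i$ with $\mu_i>0$. Let $\alpha_s$ be the fraction of the $L$ workers $(s,l)$ that belong to $C_i$, and let $\beta$ be the indicator vector of $U_i$. Then $\bar\alpha=\mu_i$ and $\bar\beta=u_i$.

The worker $(s,l)$ receives a task in $U_i$ with probability $(\Gamma\beta)_s$. By (1), the mean of this probability over the $\mu_iv$ workers in $C_i$ is
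$$\frac{\alpha^{\mathsf T}\Gamma\beta}{\mu_ik}\le u_i+\frac{\eta^2}{\mu_i}\le(u_i+\eta)\Big(1+\frac{\eta}{\mu_i}\Big).$$
By independence and the inequality of arithmetic and geometric means,
$$P^{1/v}\le\prod_i\mu_i^{\mu_i}\cdot\prod_i\Big(\frac{u_i+\eta}{\mu_i}\Big)^{\mu_i}\cdot\prod_i\Big(1+\frac{\eta}{\mu_i}\Big)^{\mu_i},$$
where the products range over the $i$ with $\mu_i>0$.

The first product is $2^{-H}$, where $H=H(\mu_1,\mu_2,\mu_3)$. The second is at most $1+3\eta$, by the weighted inequality of means. The third is at most $\exp(3\eta)$. Since $\exp(6\eta)\le2^{9\eta}$, we get $P\le2^{-(H-9\eta)v}$.

Finally, $H<2$ and $(1-\eta)n\le v\le n$. Hence
$$(H-9\eta)v\ge(H-11\eta)n\ge(H-\varepsilon)n+1 .\qquad∎$$

### 3.6 Lower bounds

**Theorem 2 (Lower bounds).** *Fix $0<\varepsilon<1$. For all sufficiently large $n$, the following holds for every $w\ge3$ and every general derivation $\Pi$ of $\Lambda_n$ of width at most $w$.*

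1. *$\Pi$ mentions at least $2^{(h(1/w)-\varepsilon)n}$ coalitions.*
2. *$\Pi$ uses at least $3^{-w}2^{(1-\varepsilon)n}$ different rules, and so has at least that many lines.*
3. *If $w=3$, then $\Pi$ has at least $2^{(1-\varepsilon)n}$ merges.*
4. *If $w=3$, $1/3\le\theta\le1/2$, and $\Pi$ mentions at most $2^{(h(\theta)-\varepsilon)n}$ coalitions, then $\Pi$ has at least $2^{(g(\theta)-\varepsilon)n}$ merges.*

*Proof.* Fix an assignment. By Lemma 3, there is an assembled coalition of measure greater than $1/2$. Let $E$ be an inclusion-minimal one.

It is not a team. So it is the disjoint union of assembled coalitions $C_1,\dots,C_j$ that occur with it in a rule of $\Pi$, where $2\le j\le w-1$. By minimality, $\mu(C_i)\le1/2$ for each $i$. We call
$$(C_1,\dots,C_j,\ Z\setminus E)$$
a *central partition* for the assignment. The assignment respects it, it has at most $w$ parts, and each part has measure at most $1/2$.

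**Item 1.** Some part has measure in $[1/w,1/2]$. Either that part or its complement in $Z$ occurs in $\Pi$. So, for every assignment, $\Pi$ mentions a union of teams $C$ with $1/w\le\mu(C)\le1-1/w$.

Apply Lemma 4 to $(C,Z\setminus C,\emptyset)$. A fixed $C\subseteq Z$ in this range is a union of teams with probability at most $\frac12 2^{-(h(1/w)-\varepsilon)n}$. The union bound gives item 1.

**Item 2.** While the central partition has at least four parts, unite two parts of smallest measure. Their total measure is at most $1/2$. We end with three parts of measure at most $1/2$, so their entropy is at least 1.

Number the parts so that the third contains $Z\setminus E$. The first two are unions of disjoint subfamilies of the coalitions of one rule. Hence each rule gives rise to at most $3^w$ such partitions. Every assignment respects one of the partitions obtained in this way, so Lemma 4 and the union bound give item 2.

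**Item 3.** Here $j=2$, and $\{C_1,C_2\}$ is a merge. This merge determines the central partition up to order, and the entropy of that partition is at least 1. Apply Lemma 4 and the union bound again.

**Item 4.** Call an assignment *good* if no coalition in $\Pi$ with measure in $[\theta,1-\theta]$ is a union of teams. By Lemma 4 and the assumed bound on the number of coalitions, the random assignment is good with probability at least $1/2$.

Consider the central partition for a good assignment. The coalitions $C_1$, $C_2$ and $E$ occur in $\Pi$ and are unions of teams. Since $\mu(C_i)\le1/2<\mu(E)$, goodness gives
$$\mu(C_1)<\theta,\qquad\mu(C_2)<\theta,\qquad\mu(Z\setminus E)<\theta .$$
The probability vectors with three entries, all at most $\theta$, form the convex hull of the permutations of $(\theta,\theta,1-2\theta)$. By concavity, the entropy of this partition is at least $g(\theta)$.

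So every good assignment respects a partition that is determined by a merge and has entropy at least $g(\theta)$. If $\Pi$ has $M$ merges, Lemma 4 yields
$$\tfrac12\le M\cdot\tfrac12\cdot2^{-(g(\theta)-\varepsilon)n}.\qquad∎$$

**Remarks.** Theorem 2 extends to derivations in the language of $\mathsf{ATL}$, including those in the system of [GD06]. In the frame of Lemma 3, interpret "always" and "until" for $C$ by the usual fixed points of $\langle C\rangle$. These definitions agree with the strategic semantics in each finite game, and they involve no coalition other than $C$. So Claim 2 and the rest of the proof are unchanged.

### 3.7 The exact trade-off

Call a pair of real numbers $(\kappa,\rho)$ **attainable** for $\mathsf X$ if there is a polynomial $Q$ with the following property. For every $n$, every $\mathsf X$-valid formula $\phi$ over $n$ agents has an $\mathsf X$-derivation with at most $Q(|\phi|+n)2^{\kappa n}$ coalitions and at most $Q(|\phi|+n)2^{\rho n}$ merges.

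**Theorem 3 (The cost of independence).** *Let $\mathsf I\in\mathsf X$.*

1. *The pair $(\kappa,\rho)$ is attainable iff there is $\theta\in[1/3,1/2]$ with $\kappa\ge h(\theta)$ and $\rho\ge g(\theta)$. The same is true if general derivations of width at most 3 are allowed.*
2. *For general derivations of width at most a fixed $w\ge3$, the least exponent $\kappa$ for the number of coalitions is $h(1/w)$.*
3. *Among the $\mathsf X$-valid formulas of length at most $N$, over any number of agents, the largest number of lines in a shortest $\mathsf X$-derivation is $2^{\Theta(N)}$.*

*Proof.* The upper bounds are in Theorem 1. For the lower bounds, we apply Theorem 2 to $\Lambda_n$, which is $\mathsf X$-valid and has length $O(n)$ for each fixed $\varepsilon$.

Letting $\varepsilon\to0$ in Theorem 2(1) proves item 2. Taking $\varepsilon=1/2$ in Theorem 2(2) proves item 3.

For item 1, suppose $(\kappa,\rho)$ is attained by derivations of width at most 3. Items 1 and 3 of Theorem 2 give $\kappa\ge h(1/3)$ and $\rho\ge1=g(1/2)$. If $\kappa\ge1$, take $\theta=1/2$.

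Otherwise, $\kappa=h(\theta)$ for some $\theta\in[1/3,1/2)$. Let $\theta<\theta'\le1/2$ and $0<\varepsilon<h(\theta')-\kappa$. For large $n$, the assumed derivation of $\Lambda_n$ mentions at most $2^{(h(\theta')-\varepsilon)n}$ coalitions. Theorem 2(4) then gives $\rho\ge g(\theta')-\varepsilon$. Letting $\varepsilon\to0$ and then $\theta'\to\theta$ gives $\rho\ge g(\theta)$. ∎

We finish by showing that the length bound for $\Lambda_n$ is nearly exact, and that it depends on keeping the agents' names fixed. The **permutation rule** infers from a formula the result of applying a permutation of $\mathrm{AG}$ to all its coalitions. It preserves validity, but it is not covered by Definition 3.

**Proposition 1.** *Fix $\varepsilon$, and let $\mathsf I\in\mathsf X$. The formula $\Lambda_n$ has an $\mathsf X$-derivation with $n^{O(1)}2^n$ lines. If substitution and the permutation rule are added, $n^{O(1)}$ lines suffice.*

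*Proof.* Let $\mathcal S$ be the set of nonempty coalitions of size at most $qL+1$, so that $|\mathcal S|=n^{O(1)}$. Take atoms $y_{t,S}$ for $t\in T$ and $S\in\mathcal S$. Let $\mathit{disj}$ be the conjunction of all $\neg(y_{t,S}\wedge y_{t',S'})$ with $t\ne t'$ and $S\cap S'\ne\emptyset$. For a coalition $E$ and $1\le j\le k$, put
$$\Psi(E,j)=\Big(\mathit{disj}\wedge\bigwedge_{t\le j}\ \bigvee_{S\in\mathcal S,\,S\subseteq E}(y_{t,S}\wedge\langle S\rangle p_t)\Big)\to\langle E\rangle\bigwedge_{t\le j}p_t .$$

The formula $\Psi(E,1)$ follows tautologically from at most $|\mathcal S|$ instances of A-MC. The formula $\Psi(E,j+1)$ follows tautologically from the formulas $\Psi(E\setminus S,j)$ and the instances of A-IA for $(E\setminus S,S)$, where $S\in\mathcal S$ and $S\subseteq E$. So $n^{O(1)}2^n$ lines give $\Psi(Z,k)$.

Throughout this derivation, replace $y_{t,\{\ell_t\}\cup S}$ by $\bigwedge_{a\in S}x_{a,t}$ when $S\subseteq W_t$, and replace all other $y$-atoms by $\bot$. The last line then tautologically implies $\Lambda_n$.

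With the two added rules, it suffices to derive $\Psi(E,j)$ in this way for one $E$ of each size. Any other case that is needed follows by a permutation of agents, a renaming of atoms, and a tautological reordering. This takes $n^{O(1)}$ lines in all. ∎

## 4 Further work

Two questions remain open here.

First, Theorem 2(2) says nothing once the width reaches about $n/\log_2 3$. Does the bound $2^{(1-\varepsilon)n}$ on the number of lines persist for every width linear in $n$?

Second, the permutation rule gives the team formulas short derivations. Is there an unconditional superpolynomial lower bound for the logics with independence when both permutation and substitution are allowed? Counting merges cannot give one, since there are only $O(n^2)$ merges up to permutation.
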